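\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\Odd}{\mathcal{O}_I^{\geq 3}}
\newcommand{\NF}[1]{\textup{\texttt{NearFeasible}}$_{#1}$}
\newcommand{\MAM}[1]{\textup{MAM}$_{#1}$}
\newcommand{\MADI}{\textup{MADI}$_{\infty}$}
\newcommand{\SF}{\textup{\textsc{sf}}}

\begin{document}

\title{Near-Feasible Stable Matchings: Optimality by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the {\sc Stable Fixtures} problem may have no stable matching, but one can be obtained by changing some capacities. Glitzner recently showed that, for strict and complete preferences, the least total change required equals the number of odd cycles of length at least 3 in a generalised stable partition. This holds whether capacities may be increased, decreased, or both. The original proof changes capacities one unit at a time and follows the effect on the partition through a case analysis.

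We give a short, direct proof. Each agent receives a sign in $\{-1,0,+1\}$, and one sum is evaluated in two ways. Counted by agents, it is at most the total capacity change. Counted by pairs, it is at least the number of odd cycles, because signs cannot alternate around an odd cycle. We also give a brief derivation of Glitzner's companion theorem that the same quantity is the minimum number of blocking entries. The only result we use without proof is that a generalised stable partition exists and can be computed efficiently.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A matching between agents with preferences is \emph{stable} if no two agents who are not partners would both like to become partners. Gale and Shapley \cite{gs} proved that stable matchings always exist in the bipartite {\sc Stable Marriage} model, and observed that they need not exist in the non-bipartite {\sc Stable Roommates} model ({\sc sr}). The {\sc Stable Fixtures} problem (\SF) of Irving and Scott \cite{is} extends {\sc sr} by allowing every agent several partners, up to an individual capacity.

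When there is no stable matching, one can look for a \emph{near-feasible} one, that is, a matching that is stable for slightly different capacities \cite{nv}. In \SF, the obstruction to stability is visible in a \emph{generalised stable partition} (GSP) \cite{gm}, which arranges the agents in cycles. Changing the capacity of one agent in each odd cycle of length at least 3, by one unit in either direction, produces an instance with a stable matching.

Glitzner \cite[Theorem 3.6]{glitzner} showed that no smaller total change suffices. The difficulty is that an odd cycle can be resolved by changing a capacity outside it, so one must exclude the possibility that a single change resolves several cycles. The proof in \cite{glitzner} is an induction on the total change. For a unit change, it builds a GSP of the new instance, with cases according to the direction of the change, the position of the agent, and the outcome of the resulting chain of rejections. It also uses the theorem that all GSPs of an instance have the same odd cycles.

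\subsection{Contributions and Structure}

Our contribution is a simpler proof of this theorem, for arbitrary capacities and for changes of any size and direction. We compare the given GSP directly with a stable matching of the modified instance. The comparison assigns a sign to every agent, and the lower bound follows by summing one inequality per agent and one per pair. There are no intermediate instances, no rejection chains and no reduction to {\sc sr}, and the invariance of odd cycles is not used.

Section \ref{sec:model} defines the model and discusses earlier work. Section \ref{sec:mod} proves the theorem from the definition of a GSP, including the correctness of the algorithms that attain the bound. Section \ref{sec:instability} deduces the companion result on blocking entries \cite[Theorem 4.9]{glitzner}. There we use Glitzner's construction, in a form whose stability is immediate. Section \ref{sec:conclusion} concludes.

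\section{Background}
\label{sec:model}

We work in the model of \cite{glitzner}.

\begin{definition}[\SF\ Instance]
An \SF\ \emph{instance} $I=(A,\succ,c)$ has agents $A=\{a_1,\dots,a_n\}$. Each agent $a_i$ has a strict ranking $\succ_i$ of all other agents and a \emph{capacity} $c_i\in\{1,\dots,n-1\}$. By convention, each agent ranks itself last.
\end{definition}

An \emph{alternative capacity function} $c'$ assigns a non-negative integer $c_i'$ to each agent, and we write $I'=(A,\succ,c')$ for the modified instance. In \cite{glitzner}, alternative capacities lie in $\{0,\dots,n-1\}$. Our lower bound holds without this upper limit and our optimal modifications respect it, so the theorems hold under either convention. The next definition applies to modified instances too.

\begin{definition}[Stable Matching]
For a set $M$ of unordered pairs of distinct agents, let $M(a_i)$ be the set of partners of $a_i$ in $M$. We call $M$ a \emph{matching} of $I$ if $|M(a_i)|\leq c_i$ for every $i$, and we call $a_i$ \emph{full} if $|M(a_i)|=c_i$. A matching $M$ is \emph{stable} if, in every pair outside $M$, at least one agent is full and prefers all its partners to the other agent. An instance with a stable matching is \emph{solvable}.
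\end{definition}

This is the usual requirement that there be no blocking pair, written in the form in which we will use it.

\subsection{Motivating Example}

The following instance shows why the lower bound cannot be proved by finding a modified agent in each odd cycle.

\begin{example}
\label{ex:five}
Consider five agents with capacity 1 and these preference lists, best first:
\[
\begin{array}{c|cccc}
a_1 & a_4 & a_2 & a_3 & a_5\\
a_2 & a_3 & a_1 & a_4 & a_5\\
a_3 & a_1 & a_2 & a_4 & a_5\\
a_4 & a_5 & a_1 & a_2 & a_3\\
a_5 & a_4 & a_1 & a_2 & a_3
\end{array}
\]
A stable matching would have to contain $\{a_4,a_5\}$, and the cyclic preferences of $a_1,a_2,a_3$ then force a blocking pair. The GSP $(a_1\;a_2\;a_3)(a_4\;a_5)$ records this obstruction. If the capacity of $a_4$ is raised to 2, however, then $\{\{a_1,a_4\},\{a_2,a_3\},\{a_4,a_5\}\}$ is stable, although no capacity in the odd cycle has changed.
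\end{example}

\subsection{Related Work}

Tan \cite{tan1} introduced stable partitions for {\sc sr}, and showed that deleting one agent from each odd cycle of length at least 3 achieves solvability with the fewest deletions \cite{tan2}. Abraham, Bir\'o and Manlove \cite{abm} used stable partitions to bound the minimum number of blocking pairs. Odd cycles also characterise unsolvability in the choice-function models of Fleiner \cite{fleiner} and Karzanov \cite{karzanov}. For \SF, near-feasible stable matchings were constructed by Cs\'aji \cite{csaji} and by Glitzner and Manlove \cite{gm}, who introduced GSPs.

The argument closest to ours is the simplified proof of Tan's deletion theorem by B\'erczi, Cs\'aji and Kir\'aly \cite[Claim 6]{bck}. They too compare a stable partition directly with a stable matching of the modified instance and finish by counting. Their proof is for unit capacities. It identifies two equally large classes of agents, cuts each odd cycle into paths, and analyses a path with an odd number of agents. They also remark that minimising the total capacity \emph{decrease} reduces to the deletion problem by copying agents. Our sign function replaces the path analysis, and it treats general capacities, increases and decreases in one calculation.

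The underlying idea of dividing agents according to which of two stable solutions they prefer is classical; see Knuth \cite{knuth} and Gusfield and Irving \cite{gi}. We use it quantitatively, for two solutions with different capacities.

\section{Minimal Capacity Modifications}
\label{sec:mod}

We first collect the definitions and the known upper bound, and then prove optimality.

\subsection{Preliminary and Known Results}

\begin{definition}[\cite{glitzner}]
An alternative capacity function $c'$ is a \emph{minimal aggregate modification}, or \MAM{\pm}, if it minimises $\sum_i|c_i'-c_i|$ subject to $I'$ being solvable. The notions \MAM{+} and \MAM{-} are obtained by adding the constraint $c'\geq c$ and $c'\leq c$, respectively.
\end{definition}

\begin{definition}[GSP \cite{gm}]
A \emph{GSP} of $I$ is a collection $\Pi$ of cyclic permutations of subsets of $A$, called \emph{cycles}, in which only fixed points may be repeated, such that
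\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=3em]
\item in every cycle, each agent weakly prefers its successor to its predecessor;
\item if $i\neq j$ and $(a_i\;a_j)\notin\Pi$, then $a_i$ and $a_j$ do not both strictly prefer the other to one of their own predecessors;
\item each agent $a_i$ lies in exactly $c_i$ cycles;
\item if $i\neq j$, then the number of cycles mapping $a_i$ to $a_j$ plus the number mapping $a_j$ to $a_i$ is at most 2.
\end{enumerate}
\end{definition}

The following is the only result that we import. It concerns a single capacity function and serves only to supply $\Pi$.

\begin{theorem}[\cite{gm}]
\label{thm:gsp}
Every \SF\ instance with $n$ agents has a GSP, and one can be found in $O(n^3)$ time.
\end{theorem}

Fix a GSP $\Pi$ of $I$. Call a cycle \emph{long} if its length is at least 3, and let $\Odd$ be the set of odd long cycles of $\Pi$. The \emph{edges} of a cycle are its pairs of consecutive agents. Let $p_i$ be the worst predecessor of $a_i$, according to $\succ_i$, over all cycles containing $a_i$. For $i\neq j$, let the \emph{weight} $x_{ij}=x_{ji}\in\{0,\frac12,1\}$ be half the sum in (F4). Put $x_i=\sum_{j\neq i}x_{ij}$, and call $a_i$ \emph{tight} if $x_i=c_i$.

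The next lemma restates the definition in this notation. These facts are known \cite{gm}, and we include the proof for completeness.

\begin{lemma}
\label{lem:basic}
Every GSP has the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=3em]
\item For every agent, $x_i\leq c_i$. If $x_{ij}>0$, then $a_j\succeq_i p_i$.
\item If $x_{ij}<1$, then one of the two agents, say $a_i$, is tight and has $p_i\succeq_i a_j$.
\item Long cycles are pairwise disjoint, their agents are tight, and their edges have weight $\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
A cycle containing $a_i$ contributes 0 to $x_i$ if it is a fixed point and 1 otherwise. So (F3) gives $x_i\leq c_i$, with equality exactly when $p_i\neq a_i$. The rest of (P1) follows from (F1).

If $x_{ij}<1$, then $(a_i\;a_j)\notin\Pi$, and (F2) gives, say, $p_i\succeq_i a_j$. In particular $p_i\neq a_i$, which proves (P2).

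For (P3), let $a_j$ be the successor of $a_i$ in a long cycle. Then $(a_i\;a_j)\notin\Pi$ by (F4). Also $a_j\succ_i p_i$ by (F1), since the successor and predecessor of $a_i$ in this cycle differ. Now (F2) gives $p_j\succeq_j a_i$, and so $p_j=a_i$. Thus $a_j$ is tight, and the cycle can be recovered from any of its agents by following worst predecessors. As long cycles are not repeated, they are disjoint. Hence $\{a_i,a_j\}$ is an edge of no other cycle, and $x_{ij}=\frac12$.
\end{proof}

The upper bound comes from the rounding procedure of \cite{gm}. In each odd long cycle, choose one agent and change its capacity by $+1$ or $-1$, leaving all other capacities as they are. Call the result $c'$. Let $M$ consist of all transpositions of $\Pi$ and alternate edges of each long cycle. In an odd cycle, start the alternation at the chosen agent, so that both of its edges are taken if its capacity was increased, and neither if it was decreased. Every other agent of a long cycle receives exactly one edge of that cycle. The algorithms \NF{+}, \NF{-} and \NF{\pm} of \cite{glitzner} are the versions that always increase, always decrease, and alternate between the two, respectively. The verification below is along the lines of \cite[Lemma 3.1]{csaji}.

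\begin{lemma}
\label{lem:round}
The set $M$ is a stable matching of $I'$. Moreover, $\sum_i|c_i'-c_i|=|\Odd|$ and $0\leq c_i'\leq n-1$ for all $i$. Given $\Pi$, both $M$ and $c'$ are computed in $O(n^2)$ time.
\end{lemma}
\begin{proof}
By construction, $c_i'-|M(a_i)|=c_i-x_i\geq 0$ for every $i$. So $M$ is a matching of $I'$ in which all tight agents are full. A pair $\{a_i,a_j\}\notin M$ is not a transposition, and so has weight at most $\frac12$ by (P3). By (P2), we may assume that $a_i$ is tight, hence full, and that $p_i\succeq_i a_j$. By (P1), each partner $a_r$ of $a_i$ satisfies $a_r\succeq_i p_i\succeq_i a_j$. Since $a_r\neq a_j$, this shows that $M$ is stable.

Exactly $|\Odd|$ capacities change, each by 1. A modified agent is tight, so $c_i'=|M(a_i)|\in\{0,\dots,n-1\}$. Finally, the cycles of $\Pi$ have total length $\sum_i c_i<n^2$, and one pass over them suffices.
\end{proof}

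\subsection{Computing Optimal Modifications}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 3.6]{glitzner}}]
\label{thm:mam}
Let $I=(A,\succ,c)$ be an \SF\ instance with a GSP $\Pi$. Every alternative capacity function $c'$ for which $I'=(A,\succ,c')$ is solvable satisfies
\begin{equation}
\label{eq:main}
\sum_i|c_i'-c_i|\;\geq\;|\Odd|.
\end{equation}
Furthermore,
\begin{itemize}[leftmargin=1.5em]
\item equality holds for every \MAM{+}, \MAM{-} and \MAM{\pm} function;
\item every \MAM{+} function and every \MAM{-} function is a \MAM{\pm} function;
\item \NF{+}, \NF{-} and \NF{\pm} compute a \MAM{+}, a \MAM{-} and a \MAM{\pm} function, respectively, in $O(n^2)$ time given $\Pi$ and in $O(n^3)$ time given only $I$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $M$ be any stable matching of $I'$. Put $m_{ij}=1$ if $\{a_i,a_j\}\in M$ and $m_{ij}=0$ otherwise, and let $m_i=|M(a_i)|$. Give each agent the sign
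\[
s_i=\begin{cases}
+1 & \text{if $m_i=c_i'$ and $a_i$ strictly prefers every agent in $M(a_i)$ to $p_i$,}\\
-1 & \text{if the first case does not apply and $a_i$ is tight,}\\
0 & \text{otherwise.}
\end{cases}
\]
Collecting the coefficient of each $s_i$ gives
\begin{equation}
\label{eq:count}
\sum_i s_i(x_i-m_i)\;=\;\sum_{i<j}(s_i+s_j)(x_{ij}-m_{ij}).
\end{equation}
We make three observations about this identity.
\begin{enumerate}
\item \emph{The term of $a_i$ on the left is at most $|c_i'-c_i|$.} If $s_i=+1$, then $x_i\leq c_i$ and $m_i=c_i'$. If $s_i=-1$, then $x_i=c_i$ and $m_i\leq c_i'$. If $s_i=0$, the term vanishes.

\item \emph{Every term on the right is non-negative.} If $x_{ij}>m_{ij}$, then the pair has positive weight and is not in $M$. By stability, one of its agents, say $a_i$, is full and prefers all its partners to $a_j$, and $a_j\succeq_i p_i$ by (P1). Hence $s_i=+1$ and $s_i+s_j\geq 0$.

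If $x_{ij}<m_{ij}$, then the pair has weight less than 1 and is in $M$. By (P2), one of its agents, say $a_i$, is tight and does not strictly prefer its partner $a_j$ to $p_i$. Hence $s_i=-1$ and $s_i+s_j\leq 0$.

\item \emph{Every odd long cycle has an edge whose term on the right is 1.} Its agents are tight by (P3), so their signs are $\pm1$. As the cycle is odd, two consecutive agents $a_i,a_j$ have the same sign. Since $x_{ij}=\frac12$, their term has absolute value $2\cdot\frac12=1$, and it is non-negative by the second observation.
\end{enumerate}
Long cycles are disjoint, so the right side of \eqref{eq:count} is at least $|\Odd|$, while the left side is at most $\sum_i|c_i'-c_i|$. This proves \eqref{eq:main}.

By Lemma \ref{lem:round}, all three algorithms attain this bound, \NF{+} using only increases and \NF{-} using only decreases. So all three minima equal $|\Odd|$, and the remaining claims follow, with the running times given by Lemma \ref{lem:round} and Theorem \ref{thm:gsp}.
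\end{proof}

In Example \ref{ex:five}, the signs are $(+1,+1,-1,-1,-1)$. The only non-zero term on the left of \eqref{eq:count} belongs to the modified agent $a_4$, and the only one on the right belongs to the cycle edge $\{a_1,a_2\}$.

The proof in \cite{glitzner} proceeds by bounding how fast the number of odd cycles can change. With our approach, such a bound is a consequence of the theorem.

\begin{corollary}
The number $|\Odd|$ does not depend on the GSP. For any two \SF\ instances $I=(A,\succ,c)$ and $J=(A,\succ,d)$, the numbers $|\Odd|$ and $|\mathcal{O}_J^{\geq3}|$ differ by at most $\sum_i|c_i-d_i|$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:mam}, $|\Odd|$ is the $\ell_1$-distance from $c$ to the set of functions $c'$ for which $(A,\succ,c')$ is solvable. This gives the first claim, and the triangle inequality gives the second.
\end{proof}

\section{Instability and Incentives}
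\label{sec:instability}

We now evaluate an arbitrary set of pairs against the original capacities $c$, which it may exceed.

\subsection{Blocking Entries and Optimality}

Given a set of pairs $M$, say that $a_i$ \emph{accepts} another agent $a_j$ if $a_i$ strictly prefers fewer than $c_i$ members of $M(a_i)$ to $a_j$. The agents that $a_i$ accepts form an initial segment of its preference list. In these terms, the instability measure of \cite{glitzner} reads as follows.

\begin{definition}[Blocking Entry]
An ordered pair $(a_i,a_j)$ of distinct agents is a \emph{blocking entry} of $a_i$ if
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item $\{a_i,a_j\}\in M$ and $a_i$ does not accept $a_j$, or
\item $\{a_i,a_j\}\notin M$ and the two agents accept each other.
\end{enumerate}
The set of all blocking entries is denoted by $be(M)$. A set of pairs minimising $|be(M)|$ over all sets of pairs is a \emph{minimal aggregate deviation incentive} (\MADI) matching.
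\end{definition}

\subsection{Minimising Blocking Entries in General}

As in \cite{glitzner}, we turn blocking entries into capacity changes by adding the pairs of type (ii) and removing those of type (i). The verification is short once one notices that this leaves exactly the pairs of agents who accept each other.

\begin{theorem}[{\cite[Theorem 4.9]{glitzner}}]
\label{thm:madi}
In any \SF\ instance $I$, every \MADI\ matching has exactly $|\Odd|$ blocking entries. \NF{+} computes such a matching in $O(n^3)$ time, and its output has at most one blocking entry per agent.
\end{theorem}
\begin{proof}
Let $M$ be any set of pairs, and let $N$ be the set of pairs whose agents accept each other with respect to $M$. Let $K_i$ consist of the members of $M(a_i)$ that $a_i$ accepts, so that $|K_i|=\min(c_i,|M(a_i)|)$. Define
\[
c_i'=|N(a_i)|+c_i-|K_i|.
\]
Since $|K_i|\leq c_i$, the set $N$ is a matching of $I'$. If $\{a_i,a_j\}\notin N$, then one agent, say $a_i$, does not accept the other. Then $|K_i|=c_i$, so $a_i$ is full in $N$. Moreover, $a_i$ accepts all its partners in $N$ and so prefers them to $a_j$. Thus $N$ is stable, and \eqref{eq:main} gives
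\[
|\Odd|\;\leq\;\sum_i|c_i'-c_i|\;\leq\;\sum_i|N(a_i)\setminus K_i|+\sum_i|K_i\setminus N(a_i)|\;\leq\;|be(M)|.
\]
For the last step, note that if $a_j\in N(a_i)\setminus K_i$ then $(a_i,a_j)$ is an entry of type (ii), and if $a_j\in K_i\setminus N(a_i)$ then $(a_j,a_i)$ is an entry of type (i). No entry is counted twice.

Now let $M$ be the output of \NF{+}. By Lemma \ref{lem:round}, it is stable for capacities that are at least $c$. So in every pair outside $M$ some agent does not accept the other, and there are no entries of type (ii). Agent $a_i$ has $\max(0,|M(a_i)|-c_i)$ entries of type (i). This is 1 for the $|\Odd|$ modified agents and 0 for all others, so the lower bound is attained. The running time is as in Theorem \ref{thm:mam}.
\end{proof}

\section{Conclusion and Future Directions}
\label{sec:conclusion}

We derived Glitzner's theorem on minimal aggregate capacity modifications from the identity \eqref{eq:count} and the fact that an odd cycle is not 2-colourable. The theorem on blocking entries then followed by passing to the mutually accepted pairs.

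Our signs are defined by comparing an agent's partners with a single threshold $p_i$, and this relies on preferences being linear orders. It would be interesting to know whether a similar count measures the distance to solvability in the choice-function models of \cite{fleiner,karzanov}.

\begin{thebibliography}{99}

\bibitem{abm}
D.~J. Abraham, P.~Bir\'o and D.~F. Manlove.
``Almost stable'' matchings in the roommates problem.
In \emph{Proceedings of WAOA 2005}, LNCS 3879, pages 1--14. Springer, 2006.

\bibitem{bck}
K.~B\'erczi, G.~Cs\'aji and T.~Kir\'aly.
Manipulating the outcome of stable matching and roommates problems.
arXiv:2204.13485, 2022. Journal version in \emph{Games and Economic Behavior}, 2024. Numbering refers to the arXiv version.

\bibitem{csaji}
G.~Cs\'aji.
Near-feasible solutions to complex stable matching problems.
arXiv:2502.02503, 2025.

\bibitem{fleiner}
T.~Fleiner.
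The stable roommates problem with choice functions.
\emph{Algorithmica}, 58:82--101, 2010.

\bibitem{gs}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{glitzner}
F.~Glitzner.
Near-feasible stable matchings: Incentives and optimality.
arXiv:2602.10851, 2026. Extended abstract in \emph{Proceedings of AAMAS 2026}.

\bibitem{gm}
F.~Glitzner and D.~Manlove.
Unsolvability and beyond in many-to-many non-bipartite stable matching.
\emph{ACM Transactions on Economics and Computation}; arXiv:2505.11456. Preliminary version in \emph{Proceedings of SAGT 2025}.

\bibitem{gi}
D.~Gusfield and R.~W. Irving.
\emph{The Stable Marriage Problem: Structure and Algorithms}.
MIT Press, 1989.

\bibitem{is}
R.~W. Irving and S.~Scott.
The stable fixtures problem -- a many-to-many extension of stable roommates.
\emph{Discrete Applied Mathematics}, 155:2118--2129, 2007.

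\bibitem{karzanov}
A.~V. Karzanov.
On a stable partnership problem with integer choice functions.
arXiv:2603.24433, 2026.

\bibitem{knuth}
D.~E. Knuth.
\emph{Mariages stables}.
Les Presses de l'Universit\'e de Montr\'eal, 1976.

\bibitem{nv}
T.~Nguyen and R.~Vohra.
Near-feasible stable matchings with couples.
\emph{American Economic Review}, 108:3154--3169, 2018.

\bibitem{tan1}
J.~J.~M. Tan.
A necessary and sufficient condition for the existence of a complete stable matching.
\emph{Journal of Algorithms}, 12:154--178, 1991.

\bibitem{tan2}
J.~J.~M. Tan.
Stable matchings and stable partitions.
\emph{International Journal of Computer Mathematics}, 39:11--20, 1991.

\end{thebibliography}

\end{document}
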